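# The price of minimax optimality in stochastic bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much problem-dependent regret a bandit strategy must accept in exchange for a worst-case guarantee of order $T^\alpha$. For general dominated families of distributions, the Lai–Robbins constant is replaced by the larger of two explicit terms. For structured bandits with a semialgebraic set of means, it is replaced by the value of a weighted Graves–Lai program. We obtain necessary and sufficient conditions for a strategy to exist that is both minimax and asymptotically optimal. These conditions can fail, even for two Gaussian arms whose means lie in a compact convex set.

## 1. Introduction

A bandit strategy is usually judged by two standards. The first fixes the problem and lets the horizon $T$ grow. Lai and Robbins (1985), Burnetas and Katehakis (1996) and Graves and Lai (1997) bounded from below the coefficient of $\log T$ in the regret, and a strategy that matches this bound on every problem is *asymptotically optimal*. The second standard fixes $T$ and takes the worst problem. A strategy within a constant factor of the best worst-case regret, such as MOSS (Audibert and Bubeck, 2009), is *minimax optimal*.

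Ménard and Garivier (2017) showed that kl-UCB$^{++}$ meets both standards in one-parameter exponential families with bounded variance. The two properties were later obtained together with finer finite-time bounds (Lattimore, 2018), for Thompson sampling (Jin et al., 2022), and for all distributions on $[0,1]$ (Garivier et al., 2022). They also hold together in linear bandits, up to logarithmic factors in the worst case (Kirschner et al., 2021). These results suggest that whenever each standard can be met, both can. The trade-off of Hadiji and Stoltz (2023) for an unknown range does not contradict this, because logarithmic regret is impossible in their model.

Two recent lines of work come closest to the general question. Ramdas (2026) characterized the families that admit an asymptotically optimal strategy. Ram and Ramdas (2026) and Degenne and Serré (2026) identified the rate $D$ at which evidence can be gathered *uniformly* against a composite hypothesis. This rate can be smaller than the divergence $\mathcal K$ of the Lai–Robbins bound, even when that bound is attainable (Ramdas, 2026, Lemma 5). To our knowledge, it has remained open whether attaining the bound can damage the worst-case regret.

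**Contributions.** We show that it can, and we compute the trade-off.

For arms in a general family, a uniformly efficient strategy with worst-case regret $T^{\alpha+o(1)}$ must draw a suboptimal arm about
$$\max\Big\{\frac1{\mathcal K},\ \frac{1-\alpha}{D}\Big\}\log T$$
times. If the Lai–Robbins bound is attainable at all, a single strategy matches this number wherever $D$ is continuous. When the minimax rate is $\sqrt T$, the two standards are therefore compatible exactly when $D\ge\mathcal K/2$, under a continuity assumption on $\mathcal K$. The classical families have $D=\mathcal K$, which explains why no conflict was found there.

In structured bandits a second obstruction appears, already in dimension two. Some alternatives change the optimal arm too little for $T$ draws to detect it, and yet create a gap much larger than $T^{-1/2}$. We give the exact resulting constant for every semialgebraic structure, with no continuity assumption.

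Finally, we give three models in which each standard can be met and the minimax regret is $O(\sqrt T)$. Their asymptotically optimal strategies have best worst-case exponents $3/4$, any prescribed number in $[1/2,1)$, and $1$.

The factor $1-\alpha$ is familiar from lower bounds with a single alternative (Lattimore and Szepesvári, 2020, Chapter 16), where it only weakens the Lai–Robbins bound. Here it multiplies a different information quantity, and can dominate.

Section 2 gives the setting, and Section 3 the algorithms and results. The proofs occupy Sections 4 to 6, with technical lemmas in Appendix A. Section 7 lists what remains open.

## 2. Notation and Setting

**Regret.** The number of arms $K\ge2$ is fixed, and we write $\ell=\log T$. A draw of arm $a$ returns an independent observation $X\sim\nu_a$ in a standard Borel space. The reward is a known function $Y$ of $X$, with mean $\mu_a=\mu(\nu_a)$. All means lie in an interval of length $1$. A *model* is a set of problems $\nu=(\nu_1,\dots,\nu_K)$. Strategies may be randomized and may depend on $T$.

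Let $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$, and let $N_a(T)$ be the number of draws of arm $a$. Set
$$R_T(\nu)=\sum_a\Delta_a\,\mathbb E[N_a(T)],\qquad W_T=\sup_\nu R_T(\nu),\qquad W_T^\star=\inf_{\text{strategies}}W_T .$$
A strategy is *uniformly efficient* if $R_T(\nu)=o(T^\eta)$ for all $\nu$ and all $\eta>0$. It has *exponent* $\alpha$ if $W_T\le T^{\alpha+o(1)}$. It is *minimax optimal* if $W_T=O(W_T^\star)$.

**Unstructured models.** The model is $\mathcal F^K$, where $\mathcal F$ is any family dominated by a $\sigma$-finite measure and over which $Y$ is uniformly integrable.

The *estimate* $\widehat\mu_k$ from $k$ draws is the average of the rewards clipped to $[-k^{1/8},k^{1/8}]$. Let $\varepsilon_k$ be $2k^{-1/8}$ plus the supremum over $\mathcal F$ of the absolute bias. Then $\varepsilon_k\to0$, and Hoeffding's inequality gives
$$\mathbb P_\nu\big(|\widehat\mu_k-\mu(\nu)|>\varepsilon_k\big)\le e^{-\sqrt k}\qquad\text{for all }\nu\in\mathcal F. \tag{1}$$

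For $\nu\in\mathcal F$, let $\mathcal K(\nu,x)=\inf\{\mathrm{KL}(\nu,\nu'):\nu'\in\mathcal F,\ \mu(\nu')>x\}$, with $\inf\emptyset=\infty$. A strategy is *asymptotically optimal* if $\limsup\mathbb E[N_a(T)]/\ell\le1/\mathcal K(\nu_a,\mu^\star)$ for every suboptimal arm of every problem.

Call a bounded measurable function $f$ of $m$ observations *valid at level $x$* if $\mathbb E_{\nu'}[e^f]\le1$ for all $\nu'\in\mathcal F$ with $\mu(\nu')\ge x$. Define
$$D(\nu,x)=\sup\big\{\mathbb E_\nu[f]/m:\ m\ge1,\ f\text{ valid at level }x\big\}.$$
This is the bipolar rate of Ram and Ramdas (2026), written with bounded functions. It is nondecreasing in $x$, and we denote its left and right limits by $D^-$ and $D^+$. We shall use the variational inequality
$$\mathbb E_\nu[f]\le m\,\mathrm{KL}(\nu,\nu')+\log\mathbb E_{\nu'}[e^f]. \tag{2}$$
For $x>\mu(\nu)$ we have
$$0<D^-(\nu,x)\le D(\nu,x)\le D^+(\nu,x)\le\mathcal K(\nu,x). \tag{3}$$
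The last inequality follows from (2). For the first, take $\mu(\nu)<c<y<x$ and $f=t(c-\widetilde Y)$, where $\widetilde Y$ is the reward clipped at a large constant. Then $\mathbb E_\nu[f]>0$, and Hoeffding's lemma shows that $f$ is valid at level $y$ for small $t>0$.

**Structured models.** Here the arms belong to a one-parameter exponential family, as in Ménard and Garivier (2017). Variances are at most $V$, and the means lie in a compact subinterval $[\mu^-,\mu^+]$ of the open interval of possible means. We write $p_u$ for the density with mean $u$, and $\mathrm{kl}(u,v)$ for the divergence. On $[\mu^-,\mu^+]^2$, the function $\mathrm{kl}$ is Lipschitz and is $O((u-v)^2)$.

We use two results of that paper. The average $\bar X_k$ of $k$ draws with mean $u$ satisfies
$$\mathbb P(|\bar X_k-u|>t)\le2e^{-kt^2/(2V)}. \tag{4}$$
Moreover, kl-UCB$^{++}$ has $W_T\le76\sqrt{VKT}+K$, and regret $O(\ell)$ on each fixed problem.

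The model is a known set $\Theta\subset[\mu^-,\mu^+]^K$ of mean vectors. We assume that it is *semialgebraic*, that is, a finite Boolean combination of sets defined by polynomial inequalities. We use the supremum norm on $\mathbb R^K$. For an arm $b$, let
$$g_b(\lambda)=\max_a\lambda_a-\lambda_b,\qquad S_b=\{\lambda\in\Theta:g_b(\lambda)>0\},$$
$$C_{b,x}=\overline{S_b\cap\{\lambda_b=x\}}\ \subset\ \Lambda_{b,x}=\overline{S_b}\cap\{\lambda_b=x\}.$$
Thus $C_{b,x}$ is the closure of the usual set of confusing alternatives, while $\Lambda_{b,x}$ also contains the limits of almost confusing ones. The set $E_b=\{x:C_{b,x}\ne\Lambda_{b,x}\}$ of *exceptional levels* is finite (Lemma 8).

For $\lambda\in\Lambda_{b,x}$ and $r,s>0$, let
$$G_{\lambda,r}(s)=\sup\{g_b(\lambda'):\lambda'\in S_b,\ \|\lambda'-\lambda\|<r,\ |\lambda'_b-x|\le s\}.$$
This is a positive, bounded, semialgebraic function of $s$. By Puiseux's theorem (see Bochnak et al., 1998), there are $c_r>0$ and $\rho_r\ge0$ such that
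$$G_{\lambda,r}(s)\sim c_r\,s^{\rho_r}\qquad\text{as }s\to0. \tag{5}$$
As $r\downarrow0$, $\rho_r$ increases to a limit $\rho(\lambda)\in[0,\infty]$. Define the weight
$$w_\alpha(\lambda)=\begin{cases}1&\text{if }\lambda\in C_{b,x},\\ \big(1-\alpha-\rho(\lambda)/2\big)_+&\text{if }\lambda\in\Lambda_{b,x}\setminus C_{b,x}.\end{cases}$$
For $\theta\in\Theta$ with a unique optimal arm $b$, set
$$c_\alpha(\theta)=\inf\Big\{\sum_{a\ne b}n_a\Delta_a:\ n\ge0,\ \ \sum_{a\ne b}n_a\,\mathrm{kl}(\theta_a,\lambda_a)\ge w_\alpha(\lambda)\ \text{ for all }\lambda\in\Lambda_{b,\theta_b}\Big\}. \tag{6}$$
Each $\lambda\in\Lambda_{b,\theta_b}$ has a coordinate $\lambda_a\ge\theta_b$ with $a\ne b$. Hence
$$\sum_{a\ne b}\mathrm{kl}(\theta_a,\lambda_a)\ge\kappa:=\min_{a\ne b}\mathrm{kl}(\theta_a,\theta_b)>0, \tag{7}$$
and $c_\alpha(\theta)$ is finite.

The value $c_1(\theta)$ is the Graves–Lai constant. In a structured model, a strategy is *asymptotically optimal* if it is uniformly efficient and $\limsup R_T(\theta)/\ell\le c_1(\theta)$ whenever $\theta$ has a unique optimal arm.

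## 3. The Algorithms

Both algorithms protect against two kinds of error, at different confidence levels. Against each *fixed* problem, the best arm may be lost with probability about $1/T$. *Uniformly* over all problems, probability about $T^{\alpha-1}$ is enough. Every phase below uses fresh draws, and play stops at round $T$.

**Unstructured models.** Lemma 6 provides upper confidence bounds $U_k$ on the mean, whose probability of ever failing is at most $\delta$ throughout $\mathcal F$. The algorithm runs them alongside a given asymptotically optimal strategy, on the same observations. The cost is then the maximum of the two sample sizes, not their sum.

> **Algorithm 1.**
>
> **Parameters:** the horizon $T$, a budget $B_T$, and an asymptotically optimal strategy $\pi$. Set
> $$k_1=\lceil\sqrt\ell\rceil,\quad k_2=\lceil4\ell^2\rceil,\quad m=\lceil\ell^3\rceil,\quad q=\frac{\log^2m}{m},\quad J=\Big\lceil\frac{\ell}{\log(1/q)}\Big\rceil,\quad\delta=\frac{B_T}{T\ell}.$$
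>
> 1. Draw each arm $k_1$ times. Let $b$ be an arm with the largest estimate.
> 2. Draw $b$ another $k_2$ times. Let $L$ be the resulting estimate minus $\varepsilon_{k_2}$.
> 3. For each $a\ne b$, open a new stream of observations of $a$. Both tests below read it from its beginning, and an observation is drawn when it is first requested. Discard $a$ if both tests succeed.
>    - *Uniform test.* Read until $U_k<L$. The test fails if this has not happened by $k=k_2$.
>    - *Pointwise test.* Perform $J$ successive runs of $\pi$ with horizon $m$ on the arms $(a,b,\dots,b)$, using consecutive segments of the stream and fresh draws of $b$. The test succeeds if every run plays $a$ at most $m/2$ times.
> 4. Draw each remaining arm, including $b$, $k_2$ times. Discard those whose estimate is more than $2\varepsilon_{k_2}$ below the largest.
> 5. Replace each discarded arm by a copy of a remaining one. Run a strategy whose worst-case regret at horizon $T$ is at most $W_T^\star+1$.

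Ramdas (2026) also uses a short pilot followed by a longer sample of a comparison arm, as well as copies of that arm.

**Theorem 1 (Unstructured models).** *Let $0<\alpha<1$.*

*(i) Every uniformly efficient strategy with exponent $\alpha$ satisfies, for every suboptimal arm of every problem,*
$$\liminf_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\ge\max\Big\{\frac1{\mathcal K(\nu_a,\mu^\star)},\ \frac{1-\alpha}{D^+(\nu_a,\mu^\star)}\Big\}.$$

*(ii) Assume that an asymptotically optimal strategy exists, and let $B_T=T^{\alpha+o(1)}$. Then Algorithm 1 satisfies $W_T\le W_T^\star+B_T/\log T+O(\log^4T)$ and, for every suboptimal arm of every problem,*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\le\max\Big\{\frac1{\mathcal K(\nu_a,\mu^\star)},\ \frac{1-\alpha}{D^-(\nu_a,\mu^\star)}\Big\}.$$

Algorithm 1 thus has exponent $\alpha$ as soon as some strategy does. Since $D(\nu_a,\cdot)$ is monotone, the two bounds coincide for all but countably many values of $\mu^\star$.

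**Corollary 2 (Compatibility).** *Assume that $\mu(\mathcal F)$ is an interval on which each function $\mathcal K(\nu,\cdot)$ is continuous. Let $0<\alpha<1$. Suppose that some strategy is asymptotically optimal and that some strategy has exponent $\alpha$. Then one strategy has both properties if and only if*
$$D(\nu,x)\ge(1-\alpha)\,\mathcal K(\nu,x)\qquad\text{for all }\nu\in\mathcal F\text{ and }x\in\mu(\mathcal F)\text{ with }x>\mu(\nu). \tag{8}$$
*If $W_T^\star=T^{\alpha+o(1)}$, then (8) is necessary and sufficient for the existence of a minimax and asymptotically optimal strategy.*

**Structured models.** The second algorithm follows the estimate, verify and recover pattern of Lattimore and Szepesvári (2017) and Dong and Ma (2023). Its new ingredient is the threshold $h$. The evidence required against an alternative depends on the regret it could cause before draws of the leading arm would expose it.

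> **Algorithm 2.**
>
> **Parameters:** the horizon $T$ and $\alpha\in[1/2,1]$. Set $\varepsilon=\ell^{-1/3}$. To *fall back* means to start kl-UCB$^{++}$ afresh, tuned for horizon $T$.
>
> 1. Draw each arm $\lceil\sqrt\ell\rceil$ times. Let $\widehat\theta$ be the vector of averages, clipped to $[\mu^-,\mu^+]$, and let $b$ maximize $\widehat\theta_b$.
> 2. Draw $b$ another $\lceil\ell^2\rceil$ times, with average $\widehat x$. If $E_b$ has a point within $\varepsilon$ of $\widehat x$, let $z$ be a nearest one and call the run *exceptional*. Otherwise let $z=\widehat x$. On $\mathcal A=\{\lambda\in S_b:|\lambda_b-z|\le2\varepsilon\}$, define
> $$h(\lambda)=\begin{cases}\log_+\!\Big(\ell\,T^{-\alpha}g_b(\lambda)\min\big\{T,\ \ell^2/(\lambda_b-z)^2\big\}\Big)&\text{if the run is exceptional and }\lambda_b\ne z,\\ \ell&\text{otherwise.}\end{cases}$$
> 3. Choose integers $0\le k_a\le\ell^2$, for $a\ne b$, that minimize $\sum_{a\neq b}k_a(\widehat\theta_b-\widehat\theta_a)$ subject to
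> $$\sum_{a\ne b}k_a\,\mathrm{kl}(\widehat\theta_a,\lambda_a)\ge h(\lambda)+\ell^{9/10}\qquad\text{for all }\lambda\in\mathcal A. \tag{9}$$
> Fall back if there are none. Otherwise draw each $a\ne b$ exactly $k_a$ times, and let $Z(\lambda)$ be the sum of $\log(p_{\widehat\theta_a}/p_{\lambda_a})$ over these draws. Fall back unless $Z\ge h$ on $\mathcal A$.
> 4. Play $b$. In an exceptional run, fall back as soon as the average of the first $t$ draws of this phase differs from $z$ by more than $\ell/(2\sqrt t)$.

**Theorem 3 (Structured models).** *Let $\Theta$ be semialgebraic and let $1/2\le\alpha\le1$.*

*(i) Every uniformly efficient strategy with exponent $\alpha$ satisfies $\liminf R_T(\theta)/\log T\ge c_\alpha(\theta)$ at every $\theta$ with a unique optimal arm.*

*(ii) Algorithm 2 is uniformly efficient, satisfies $\lim R_T(\theta)/\log T=c_\alpha(\theta)$ at every such $\theta$, and has*
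$$W_T\le76\sqrt{VKT}+T^\alpha/\log T+O(\log^2T).$$

*In particular, an asymptotically optimal strategy with $W_T=O(\sqrt T)$ exists if and only if $c_{1/2}=c_1$.*

The constants $c_{1/2}(\theta)$ and $c_1(\theta)$ can differ only when the optimal mean is one of the finitely many exceptional levels. They never differ when $\Theta$ is a finite union of closed polytopes (Lemma 8). This covers the usual linear, Lipschitz, unimodal and sparse constraints within a box.

**Three examples.** Consider the following models.

- **(A) A convex structure.** There are two Gaussian arms with variance $1$, and $\Theta=\{(u,v)\in[-\frac12,\frac12]^2:\ u\le-\max(v,0)^2\}$.
- **(B) One informative covariate.** Fix $\gamma\ge0$. A draw returns independent unit-variance Gaussian variables $(Y,Z_1,Z_2,\dots)$, where $Y$ is the reward. Under $\nu_{u,i}$, the variable $Y$ has mean $u$, the covariate $Z_i$ has mean $\gamma u$, and the other covariates are centered. The family is $\mathcal F=\{\nu_{u,i}:0\le u<1,\ i\ge1\}$.
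- **(C) Uniform rewards.** The family $\mathcal F$ consists of the uniform distributions on finite unions of nondegenerate subintervals of $[0,1]$ with rational endpoints.

**Theorem 4 (Incompatibility).** *In each of these models, $W_T^\star=O(\sqrt T)$ and an asymptotically optimal strategy exists. The smallest exponent of such a strategy is*
$$\frac34\ \text{ in (A)},\qquad\max\Big\{\frac12,\frac{\gamma^2}{1+\gamma^2}\Big\}\ \text{ in (B)},\qquad1\ \text{ in (C)}.$$
*No strategy is both minimax and asymptotically optimal in (A) or (C). In (B), there is one if and only if $\gamma\le1$.*

Boundary configurations like the one in (A) were studied by Lattimore and Munos (2014) in connection with bounded regret. The family (B) is a countable union of Gaussian families, on each of which kl-UCB$^{++}$ applied to the sufficient statistic has both properties.

## 4. Proof of Theorem 1

**Lower bound.** The term $1/\mathcal K$ is classical, and follows from Lemma 7.

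For the other term, fix $y>\mu^\star$ and let $A=\{N_a(T)\le T/2\}$. If $\nu_a$ is replaced by any $\nu'\in\mathcal F$ with $\mu(\nu')\ge y$, each draw of another arm costs at least $y-\mu^\star$. Hence, for all such $\nu'$ at once,
$$\mathbb P_{\nu'}(A)\le\frac{2W_T}{T(y-\mu^\star)}\le T^{\alpha-1+o(1)}.$$
On the original problem, $\mathbb P(A)\to1$.

Let $\xi$ collect the random seed and the observation streams of the other arms. The event $\{N_a(T)\le k\}$ depends only on $\xi$ and the first $k$ observations of $a$. Lemma 5 therefore applies to $\tau=\max\{N_a(T),1\}$, and gives
$$D(\nu_a,y)\,\big(\mathbb E[N_a(T)]+1\big)\ge(1-\alpha-o(1))\,\ell .$$
Letting $T\to\infty$ and then $y\downarrow\mu^\star$ proves (i).

We now prove (ii), for $T$ large. Phases 1–4 use at most $K(k_1+3k_2+Jm)=O(\ell^4)$ draws. Let $\mathcal G$ be the event that all estimates of Phases 2 and 4 are accurate to within $\varepsilon_{k_2}$. By (1), $\mathbb P(\mathcal G^c)\le(K+1)T^{-2}$. Fix an optimal arm $a^\star$.

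**Step 1: The worst-case regret.** On $\mathcal G$ we have $L\le\mu_b\le\mu^\star$. Phase 3 can then discard $a^\star$ only if its upper confidence bound falls below $\mu^\star$. By Lemma 6, this has probability at most $\delta$. On $\mathcal G$, Phase 4 discards no optimal arm. If an optimal arm remains, the conditional expected regret of Phase 5 is at most $W_T^\star+1$. Thus
$$W_T\le O(\ell^4)+T\big(\delta+(K+1)T^{-2}\big)+W_T^\star+1,$$
which is the announced bound.

From now on the problem and a suboptimal arm $a$ are fixed, and constants may depend on them. By (3), $\pi$ makes $O(\log m)$ suboptimal draws in expectation on each fixed problem with horizon $m$.

**Step 2: The last phase.** On $\mathcal G$, if an optimal arm survives Phase 3, then only optimal arms survive Phase 4. Indeed, $4\varepsilon_{k_2}$ is eventually smaller than every positive gap.

If no optimal arm survives Phase 3, then $b$ is suboptimal and the pointwise test has succeeded against $a^\star$. Given such a $b$, the $J$ runs are independent. By Markov's inequality, each plays $a^\star$ at most $m/2$ times with probability $O(\log m/m)\le q$. Since $q^J\le1/T$, Phase 5 contributes $O(1)$ to $\mathbb E[N_a(T)]$.

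Let $\mathcal H$ be the event that $b$ is optimal and $L\ge\mu^\star-2\varepsilon_{k_2}$. By (1), $\mathbb P(\mathcal H^c)\le Ke^{-\ell^{1/4}}+T^{-2}$. Phases 1–4 therefore contribute $o(1)$ on $\mathcal H^c$. In the next two steps we condition on an outcome of Phases 1–2 that lies in $\mathcal H$, and we fix
$$c>\max\big\{1/\mathcal K(\nu_a,\mu^\star),\ (1-\alpha)/D^-(\nu_a,\mu^\star)\big\}.$$

**Step 3: The uniform test.** Choose a rational $y<\mu^\star$ and a number $d$ with $(1-\alpha)/c<d<D(\nu_a,y)$. For large $T$ we have $y<L$ and $c\ell\ge\log(1/\delta)/d$. Lemma 6 gives constants $C,c_0>0$ such that
$$\mathbb P(U_k\ge L)\le Ce^{-c_0k}\qquad\text{for all }k\ge c\ell .$$
The number $\sigma$ of observations read by this test thus satisfies $\mathbb E[(\sigma-c\ell)_+]=O(1)$. The test fails with probability at most $Ce^{-c_0k_2}$.

**Step 4: The pointwise test.** This test reads $S=N^{(1)}+\dots+N^{(J)}$ observations of $a$. The $N^{(j)}$ are independent copies of the number of draws of the first arm by $\pi$ on $(\nu_a,\nu_b,\dots,\nu_b)$ with horizon $m$.

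Write $c'=1/\mathcal K(\nu_a,\mu^\star)$, so that $c'<c$. Since $J\log m=(1+o(1))\ell$, we have $c'J\log m\le c\ell$ for large $T$. Lemma 7 then yields
$$\mathbb E[(S-c\ell)_+]\le J\,\mathbb E\big[(N^{(1)}-c'\log m)_+\big]=J\cdot o(\log m)=o(\ell).$$
The test fails with probability at most $2J\,\mathbb E[N^{(1)}]/m=O(\ell^{-2})$.

**Conclusion of the proof.** On $\mathcal H$, Phase 3 draws arm $a$ exactly
$$\max\{\sigma,S\}\le c\ell+(\sigma-c\ell)_++(S-c\ell)_+$$
times. Phase 4 draws it only if a test has failed, which contributes $k_2\cdot O(\ell^{-2})=O(1)$. Phase 1 contributes $k_1=o(\ell)$. Altogether $\mathbb E[N_a(T)]\le c\ell+o(\ell)$, and (ii) follows. ∎

**Proof of Corollary 2.** Write $(8^+)$ and $(8^-)$ for condition (8) with $D^+$ and $D^-$ in place of $D$. By (3), $(8^-)\Rightarrow(8)\Rightarrow(8^+)$. Conversely, under $(8^+)$,
$$D^-(\nu,x)=\lim_{y\uparrow x}D^+(\nu,y)\ge(1-\alpha)\lim_{y\uparrow x}\mathcal K(\nu,y)=(1-\alpha)\mathcal K(\nu,x).$$
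The three conditions are therefore equivalent. An asymptotically optimal strategy is uniformly efficient by (3), so Theorem 1(i) shows that $(8^+)$ is necessary. Theorem 1(ii) shows that $(8^-)$ is sufficient, with $B_T=T^\alpha$ for the first claim and $B_T=W_T^\star$ for the second. ∎

## 5. Proof of Theorem 3

In this proof the alternatives move with $T$. In the lower bound they shift the optimal arm by at most $T^{-1/2}$. In the upper bound, a compactness argument shows that this is the most costly scale.

**Lower bound.** Let $b$ be the optimal arm of $\theta$, and let $x=\theta_b$. We may assume that $\liminf R_T(\theta)/\ell$ is finite. Pass to a subsequence that attains this limit and along which $\mathbb E_\theta[N_a(T)]/\ell\to n_a$ for all $a\ne b$. It suffices to show that $n$ is feasible in (6).

Let $A=\{N_b(T)\ge T/2\}$, so that $\mathbb P_\theta(A)\to1$. For $\lambda'\in S_b$ we have $\mathbb P_{\lambda'}(A)\le2R_T(\lambda')/(Tg_b(\lambda'))$. The chain rule and the data-processing inequality (Garivier et al., 2019) give
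$$\sum_{a}\mathbb E_\theta[N_a(T)]\,\mathrm{kl}(\theta_a,\lambda'_a)\ \ge\ \mathbb P_\theta(A)\log\frac1{\mathbb P_{\lambda'}(A)}-\log2. \tag{10}$$

First fix $\lambda'\in S_b$ with $\lambda'_b=x$. Uniform efficiency gives $\mathbb P_{\lambda'}(A)\le T^{-1+o(1)}$, and so $\sum_{a\ne b}n_a\mathrm{kl}(\theta_a,\lambda'_a)\ge1$. This extends to $C_{b,x}$ by continuity.

Next fix $\lambda\in\Lambda_{b,x}$ and $r>0$. By (5), there are $\lambda^T\in S_b$ with
$$\|\lambda^T-\lambda\|<r,\qquad|\lambda^T_b-x|\le T^{-1/2},\qquad g_b(\lambda^T)\ge T^{-\rho_r/2-o(1)}.$$
The worst-case guarantee gives $\mathbb P_{\lambda^T}(A)\le T^{-(1-\alpha-\rho_r/2)+o(1)}$. In (10), arm $b$ contributes at most $T\,\mathrm{kl}(x,\lambda_b^T)=O(1)$. Dividing by $\ell$, we obtain
$$\sum_{a\ne b}n_a\,\mathrm{kl}(\theta_a,\lambda_a)+O(r)\ge1-\alpha-\rho_r/2 .$$
Letting $r\to0$ proves (i).

We now prove (ii), for $T$ large. Note that $h\le\ell$. Phases 1–3 use $O(\ell^2)$ draws.

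Let $\theta\in\Theta$ be the true parameter. Let $\mathcal G$ be the event that $|\widehat x-\theta_b|\le\varepsilon$ and that, for all $t\le T$, the first $t$ observations reserved for Phase 4 have an average within $\ell/(2\sqrt t)$ of $\theta_b$. By (4), uniformly in $\theta$,
$$\mathbb P(\mathcal G^c)\le2e^{-\ell^{4/3}/(2V)}+2Te^{-\ell^2/(8V)}=o(1/T).$$

**Step 1: The worst-case regret.** The fallback costs at most $76\sqrt{VKT}+K$. Phase 4 has a cost only if $\theta\in S_b$. In that case, $|\widehat x-\theta_b|\le\varepsilon$ implies $\theta\in\mathcal A$.

Given Phases 1–2, the likelihood ratio $e^{Z(\theta)}$ has expectation $1$. When $\theta\in\mathcal A$, Phase 4 is therefore reached with conditional probability at most $e^{-h(\theta)}$. There are two cases.

- If the run is not exceptional, or if $\theta_b=z$, this probability is at most $1/T$. The expected cost is at most $1$.
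- Otherwise let $d=|\theta_b-z|>0$. On $\mathcal G$, Phase 4 continues after $t$ draws only if $d\le\ell/\sqrt t$. Its expected cost on $\mathcal G$ is at most
$$g_b(\theta)\big(\min\{T,\ell^2/d^2\}+1\big)e^{-h(\theta)}\le T^\alpha/\ell+1 .$$

This proves the bound on $W_T$.

**Step 2: Uniform efficiency.** Fix $\theta$. For large $T$ and every $b$, no point of $E_b\setminus\{\theta_b\}$ lies within $2\varepsilon$ of $\theta_b$. So when $|\widehat x-\theta_b|\le\varepsilon$, the run is exceptional exactly if $\theta_b\in E_b$, and then $z=\theta_b$. Only the first case of Step 1 occurs on $\mathcal G$, and Phase 4 costs $O(1)$. The fallback costs $O(\ell)$. Hence $R_T(\theta)=O(\ell^2)$.

**Step 3: The allocation.** Suppose now that $\theta$ has a unique optimal arm, with mean $x$. Let
$$\mathcal H=\{\|\widehat\theta-\theta\|\le\ell^{-1/8},\ |\widehat x-\theta_b|\le\varepsilon\}.$$
By (4), $\mathbb P(\mathcal H^c)=o(\ell^{-2})$. On $\mathcal H$, the arm $b$ is optimal and every $\lambda\in\mathcal A$ has $|\lambda_b-x|\le3\varepsilon$.

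Fix a vector $n$ that is feasible in (6), and fix $\eta>0$. We claim that, for large $T$, the integers $\lceil(n_a+\eta)\ell\rceil$ satisfy (9) everywhere on $\mathcal H$.

Suppose not. Then there are horizons $T\to\infty$, outcomes in $\mathcal H$, and points $\lambda^T\in\mathcal A$ that violate (9). Along a subsequence, $\lambda^T\to\lambda\in\Lambda_{b,x}$. By (7), the left side of (9), divided by $\ell$, has a limit of at least $w_\alpha(\lambda)+\eta\kappa$. We reach a contradiction once we show that
$$\limsup h(\lambda^T)/\ell\le w_\alpha(\lambda). \tag{11}$$

If $\lambda\in C_{b,x}$, then (11) follows from $h\le\ell$. Otherwise $x\in E_b$, so the run is exceptional and $z=x$. Moreover $d_T=|\lambda_b^T-x|$ is eventually positive, since $\lambda\notin C_{b,x}$. For each $r>0$, (5) gives $g_b(\lambda^T)=O(d_T^{\rho_r})$. Now
$$d^{\rho}\min\{T,d^{-2}\}\le T^{(1-\rho/2)_+}\qquad\text{for }0<d\le1\text{ and }\rho\ge0 .$$
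Hence $\limsup h(\lambda^T)/\ell\le(1-\alpha-\rho_r/2)_+$. Letting $r\to0$ proves (11), and with it the claim.

On $\mathcal H$, the estimated gaps converge uniformly to the gaps $\Delta_a>0$. The minimizer chosen in Phase 3 therefore satisfies
$$\sum_{a\ne b}k_a\Delta_a\le(1+o(1))\,\ell\sum_{a\ne b}(n_a+\eta)\Delta_a . \tag{12}$$
In particular, $k_a=O(\ell)$.

**Step 4: The test.** Let $\vartheta(u)$ be the natural parameter of $p_u$, which is bounded on $[\mu^-,\mu^+]$. Let $\Sigma_a$ be the sum of the $k_a$ draws of arm $a$ in Phase 3. Then
$$Z(\lambda)=\sum_{a\ne b}k_a\,\mathrm{kl}(\widehat\theta_a,\lambda_a)+\sum_{a\ne b}(\Sigma_a-k_a\widehat\theta_a)\big(\vartheta(\widehat\theta_a)-\vartheta(\lambda_a)\big).$$
Given an outcome in $\mathcal H$, (4) shows that $|\Sigma_a-k_a\theta_a|\le\ell^{3/4}$ for all $a\ne b$, with probability $1-o(\ell^{-2})$. The second sum is then $O(\ell^{7/8})$ uniformly in $\lambda$, which is smaller than the margin $\ell^{9/10}$ in (9). So the test is passed. On $\mathcal G$, Phase 4 is never interrupted, since $z=x$ in an exceptional run.

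**Conclusion of the proof.** Outside an event of probability $o(\ell^{-2})$, there is no fallback and Phases 1–3 cost $O(\sqrt\ell)$ plus the quantity in (12). On that event, Phases 1–3 cost $O(\ell^2)$. The fallback starts with probability $o(\ell^{-2})$ and has conditional expected cost $O(\ell)$. Phase 4 costs $O(1)$ by Step 2. Thus
$$\limsup R_T(\theta)/\ell\le\sum_{a\ne b}(n_a+\eta)\Delta_a .$$
Let $\eta\to0$ and take the infimum over $n$. Together with (i), this proves (ii). The last assertion is the case $\alpha=1/2$. ∎

## 6. Proof of Theorem 4

The bound $W_T^\star=O(\sqrt T)$ follows by applying kl-UCB$^{++}$ to the rewards in (A) and (B), and MOSS in (C).

**Model (A).** Take $\theta=(0,-\Delta)$ with $0<\Delta\le1/2$. A point of $\Theta$ with $u=0$ has $v\le0$. Hence $C_{1,0}=\emptyset$ and $\Lambda_{1,0}=\{(0,0)\}$. At the origin, $G_{\lambda,r}(s)=\sqrt s+s$ for small $s$, so $\rho=1/2$. Program (6) gives
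$$c_\alpha(\theta)=\frac{2}{\Delta}\Big(\frac34-\alpha\Big)_+ .$$
In particular $c_1(\theta)=0$, whereas $c_{1/2}(\theta)=1/(2\Delta)$. By Theorem 3(i), no asymptotically optimal strategy has an exponent below $3/4$.

Conversely, let $(u,v)\in\Theta$. For $x\in[-\frac12,0]$, the point $(x,\min\{v,\sqrt{-x}\})$ is in $\Theta$, within $\sqrt{|u-x|}$ of $(u,v)$. For $x\in[-\frac12,\frac12]$, the point $(\min\{u,-x_+^2\},x)$ is in $\Theta$, within $|v-x|$ of $(u,v)$. Lemma 8(b) gives $\rho\ge1/2$ on every set $\Lambda_{b,x}\setminus C_{b,x}$. Therefore $c_{3/4}=c_1$, and Algorithm 2 with $\alpha=3/4$ is asymptotically optimal.

**Model (B), Step 1: The two rates.** Let $0\le u<x<1$. We have
$$\mathrm{KL}(\nu_{u,i},\nu_{x,j})=\begin{cases}(1+\gamma^2)(x-u)^2/2&\text{if }j=i,\\ \big((x-u)^2+\gamma^2u^2+\gamma^2x^2\big)/2&\text{if }j\ne i.\end{cases}$$
The first value is the smaller, so $\mathcal K(\nu_{u,i},x)=(1+\gamma^2)(x-u)^2/2$. We claim that
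$$D(\nu_{u,i},x)=\tfrac12\big((x-u)^2+\gamma^2\min\{u,x-u\}^2\big). \tag{13}$$

Let $\nu_{x,\infty}$ be the law under which $Y$ has mean $x$ and all covariates are centered. Let $f$ be a function of $m$ observations that is valid at level $x$. Under $\nu_{x,\infty}^{\otimes m}$, the likelihood ratios $\mathrm d\nu_{x,j}^{\otimes m}/\mathrm d\nu_{x,\infty}^{\otimes m}$, for $j\ge1$, are i.i.d. with mean $1$. Their averages converge to $1$ in $L^1$. Averaging the inequalities $\mathbb E_{\nu_{x,j}}[e^f]\le1$ thus gives $\mathbb E_{\nu_{x,\infty}}[e^f]\le1$. Applying (2) with $\nu_{x,\infty}$ and with $\nu_{x,i}$ proves the upper bound in (13).

For the lower bound, write the right side of (13) as $\varrho^2/2$. Under any law of $\mathcal F$ with mean $x'\ge x$, the pair $(Y,Z_i)$ has mean $(x',\gamma x')$ or $(x',0)$. Both points are at Euclidean distance at least $\varrho$ from $(u,\gamma u)$.

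Fix $0<\eta<\varrho$. Let $A$ be the event that the average of $m$ such pairs is within Euclidean distance $\eta$ of $(u,\gamma u)$. Its probability tends to $1$ under $\nu_{u,i}$, and is at most $e^{-m(\varrho-\eta)^2/2}$ under all these alternatives. Lemma 5 with $\tau=m\to\infty$ gives $D\ge(\varrho-\eta)^2/2$, which proves (13).

**Model (B), Step 2: An asymptotically optimal strategy.** Let $s^2=1/(1+\gamma^2)$ and $Q_j=s^2(Y+\gamma Z_j)$. Under $\nu_{u,i}$, the variable $Q_j$ is Gaussian with variance $s^2$. Its mean is $u$ if $j=i$, and at most $u$ otherwise. After one draw of each arm, play an arm with the largest index, where an arm drawn $k$ times has index
$$\max_{j\le\ell}\bar Q_{j,k}+\sqrt{2s^2\ell/k}$$
and $\bar Q_{j,k}$ is the average of $Q_j$ over its $k$ draws.

Fix a problem, a suboptimal arm $a$ and $0<\eta<\Delta_a/2$. For large $T$, the informative position of a given optimal arm is at most $\ell$. The probability that its index ever falls below $\mu^\star-\eta$ is then at most $\sum_kT^{-1}e^{-k\eta^2/(2s^2)}=O(1/T)$.

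Let $k_0=2s^2\ell/(\Delta_a-2\eta)^2$. After $k\ge k_0$ draws, the index of $a$ is at least $\mu^\star-\eta$ with probability at most $\ell e^{-k\eta^2/(2s^2)}$. These probabilities sum to $o(1)$. Hence $\mathbb E[N_a(T)]\le k_0+O(1)$, and letting $\eta\to0$ proves asymptotic optimality.

**Model (B), Step 3: Conclusion.** The subfamily with $i=1$ is a Gaussian location family, so $W_T^\star$ is of exact order $\sqrt T$ (Lattimore and Szepesvári, 2020, Chapter 15). By (13), the minimum of $D/\mathcal K$ is $1/(1+\gamma^2)$, attained at $u=0$. Condition (8) thus reads $\alpha\ge\gamma^2/(1+\gamma^2)$, and Corollary 2 gives both claims.

By Theorem 1, the best coefficient of $\log T$ in $\mathbb E[N_a(T)]$ among uniformly efficient minimax optimal strategies is
$$\max\Big\{\frac2{(1+\gamma^2)\Delta_a^2},\ \frac1{\Delta_a^2+\gamma^2\min\{\mu_a,\Delta_a\}^2}\Big\}.$$
It exceeds the Lai–Robbins coefficient on the relatively open set where $2\gamma^2\mu_a^2<(\gamma^2-1)\Delta_a^2$, by a factor of up to $(1+\gamma^2)/2$.

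**Model (C).** A countable family of integrable laws admits an asymptotically optimal strategy if $\mathcal K(\nu,\mu(\nu'))>0$ whenever $\mu(\nu)<\mu(\nu')$ (Ramdas, 2026, Theorem 3 and Lemma 5(a)). This applies here by (3).

Let $\nu$ be uniform on $[0,1]$. No other member of $\mathcal F$ dominates $\nu$, so $\mathcal K(\nu,x)=\infty$ for $x>1/2$. We show that $D(\nu,y)<\infty$ for every $y<1$. Theorem 1(i), applied to a problem in which $\nu$ is a suboptimal arm, then excludes every exponent $\alpha<1$.

Choose rationals $t,p\in(0,1)$ such that $t(1-t)/(1-t+pt)\ge y$. Cut $[0,t]$ into $n$ equal cells, with $pn$ an integer, and select $pn$ of them uniformly at random. The uniform law on the union of these cells and $[t,1]$ belongs to $\mathcal F$ and has mean at least $y$. As $n\to\infty$, the expected density of $m$ independent draws from this random law converges almost everywhere to $\varphi^{\otimes m}$, where
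$$\varphi=\frac{p\,\mathbb I_{[0,t)}+\mathbb I_{[t,1]}}{1-t+pt}.$$
By Fatou's lemma, every $f$ valid at level $y$ satisfies $\mathbb E_\varphi[e^f]\le1$. Inequality (2) gives $D(\nu,y)\le\mathrm{KL}(\nu,\varphi)<\infty$. ∎

## 7. Conclusion and Perspectives

The agreement between minimax and asymptotic optimality found by Ménard and Garivier (2017) does not hold in all models. A worst-case guarantee obliges a strategy to gather evidence against limits and mixtures of alternatives that the classical lower bounds ignore. Theorems 1 and 3 give the amount of evidence needed.

Several cases are not settled here. Theorem 1 assumes domination, and its bounds may differ at the jumps of $D(\nu_a,\cdot)$. Theorem 3 gives the constant only for a unique optimal arm and for $\alpha\ge1/2$. Both algorithms use the horizon and treat $K$ as fixed, and we make no claim about their running time. It would be interesting to find one program that covers structured and nonparametric models together.

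## Appendix A. Some Technical Lemmas

Lemmas 5 and 6 are variants of results of Degenne and Serré (2026, Theorem 3.3 and Section 5.2). Lemma 7 goes back to Lai and Robbins (1985), and Lemma 8(a) is standard (van den Dries, 1998). We prove the forms used above.

**Lemma 5.** *Let $X_1,X_2,\dots$ be i.i.d., and let $\xi$ be an independent variable whose law does not depend on theirs. Let $\tau\in\{1,\dots,T\}$ be a stopping time of the filtration $\sigma(\xi,X_1,\dots,X_k)$, and let $A$ be an event determined at time $\tau$. Let $\delta\in(0,1]$. If $\mathbb P_{\nu'}(A)\le\delta$ for all $\nu'\in\mathcal F$ with $\mu(\nu')\ge y$, then*
$$D(\nu,y)\,\mathbb E_\nu[\tau]\ge\mathbb P_\nu(A)\log(1/\delta)-\log2 .$$

*Proof.* Let $Z=\log\big((1+\mathbb I_A/\delta)/2\big)$. Then $\mathbb E_{\nu'}[e^Z]\le1$ for all these $\nu'$, and $\mathbb E_\nu[Z]$ is at least the right side above. We may assume that $\mathbb E_\nu[Z]>0$.

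Repeat the experiment on consecutive segments of the stream, with independent copies of $\xi$. This gives i.i.d. pairs $(\tau_j,Z_j)$. Let $M\le m$ be the first $j$ with $\tau_1+\dots+\tau_j\ge m$, and let $S=Z_1+\dots+Z_M$. The variable $S$ is bounded and uses at most $m+T$ observations. Optional stopping gives $\mathbb E_{\nu'}[e^S]\le1$.

Integrating $S$ over the copies of $\xi$ yields a function $f$ of $m+T$ observations, which is valid at level $y$ by Jensen's inequality. By Wald's identity,
$$\mathbb E_\nu[f]=\mathbb E_\nu[M]\,\mathbb E_\nu[Z]\ge m\,\mathbb E_\nu[Z]/\mathbb E_\nu[\tau].$$
Divide by $m+T$ and let $m\to\infty$. ∎

**Lemma 6.** *For each $\delta\in(0,1)$ there are statistics $U_k=U_k(X_1,\dots,X_k)$ with the following properties, for every $\nu\in\mathcal F$.*

*(a) $\mathbb P_\nu(\exists k:U_k<\mu(\nu))\le\delta$.*

*(b) If $y$ is rational and $0<d<D(\nu,y)$, there are $C,c_0>0$, independent of $\delta$, such that $\mathbb P_\nu(U_k>y)\le Ce^{-c_0k}$ for all $k\ge\log(1/\delta)/d$.*

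*Proof.* A dominated family on a standard Borel space is separable in total variation. The function $D(\cdot,y)$ is a supremum of continuous functions $\nu\mapsto\mathbb E_\nu[f]/m$. By the Lindelöf property, a countable subfamily has the same supremum.

List these functions, over all rational $y$, as $(y_j,m_j,f_j)_{j\ge1}$. Let $S_{j,k}$ be the sum of $f_j$ over the first $\lfloor k/m_j\rfloor$ blocks of $m_j$ observations, and set
$$U_k=\inf\{y_j:\ S_{j,k}\ge\log(2^j/\delta)\}.$$
If $y_j<\mu(\nu)$, then $e^{S_{j,k}}$ is a supermartingale along the blocks. By Ville's inequality, it reaches $2^j/\delta$ with probability at most $2^{-j}\delta$. Summing over $j$ proves (a).

For (b), choose $j$ with $y_j=y$ and $\mathbb E_\nu[f_j]/m_j>d$. For $k\ge\log(1/\delta)/d$, the event $U_k>y$ implies $S_{j,k}<j\log2+dk$. Hoeffding's inequality concludes. ∎

**Lemma 7.** *In an unstructured model, let $a$ be a suboptimal arm and let $c'=1/\mathcal K(\nu_a,\mu^\star)$. A uniformly efficient strategy satisfies $\mathbb E[(c'\ell-N_a(T))_+]=o(\ell)$. An asymptotically optimal strategy also satisfies $\mathbb E[(N_a(T)-c'\ell)_+]=o(\ell)$.*

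*Proof.* The first claim is trivial if $c'=0$. Otherwise let $0<c<c'$ and $k=\lfloor c\ell\rfloor$. Choose $\nu'\in\mathcal F$ with $\mu(\nu')>\mu^\star$, and $\beta$, such that $c\,\mathrm{KL}(\nu_a,\nu')<\beta<1$.

Let $\mathbb P'$ refer to the problem in which $\nu'$ replaces $\nu_a$. Let $L_k$ be the log-likelihood ratio of $\nu_a$ to $\nu'$ on the first $k$ observations of $a$. Then
$$\mathbb P(N_a(T)\le k)\le\mathbb P(L_k>\beta\ell)+T^\beta\,\mathbb P'(N_a(T)\le k).$$
The first term tends to $0$ by the law of large numbers. The second is at most $T^{\beta-1+o(1)}$ by uniform efficiency. Letting $c\uparrow c'$ proves the first claim. The second follows from the identity $(N-c'\ell)_+=N-c'\ell+(c'\ell-N)_+$. ∎

**Lemma 8.** *Let $\Theta$ be semialgebraic.*

*(a) Each set $E_b$ is finite.*

*(b) Let $\lambda\in\Lambda_{b,x}\setminus C_{b,x}$ and $H,\beta>0$. Suppose that every $\lambda'\in\Theta$ near $\lambda$ is within $H|\lambda'_b-x|^\beta$ of some $\lambda''\in\Theta$ with $\lambda''_b=x$. Then $\rho(\lambda)\ge\beta$.*

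*(c) If $\Theta$ is a finite union of closed polytopes, then $c_{1/2}=c_1$.*

*Proof.* (a) For an open rational box $Q$ in the coordinates other than $b$, let $P_Q=\{\lambda_b:\lambda\in S_b,\ (\lambda_a)_{a\ne b}\in Q\}$. This is a semialgebraic subset of $\mathbb R$, so its boundary is finite.

Let $x\in E_b$ and $\lambda\in\Lambda_{b,x}\setminus C_{b,x}$. For a small enough $Q$ containing $(\lambda_a)_{a\ne b}$, we have $x\in\overline{P_Q}\setminus P_Q$. Hence $E_b$ is countable. It is semialgebraic by the Tarski–Seidenberg theorem, and is therefore finite.

(b) If $\lambda'$ is close to $\lambda$, so is $\lambda''$. Since $C_{b,x}$ is closed, $\lambda''\notin C_{b,x}$, and so $g_b(\lambda'')=0$. As $g_b$ is $2$-Lipschitz, $G_{\lambda,r}(s)\le2Hs^\beta$ for small $r$.

(c) Let $\lambda\in\Lambda_{b,x}\setminus C_{b,x}$. A point $\lambda'\in\Theta$ close enough to $\lambda$ lies in one of the polytopes $P$ that contain $\lambda$. By Hoffman's (1952) bound, its distance to the nonempty polytope $P\cap\{\lambda_b=x\}$ is $O(|\lambda'_b-x|)$. Part (b) gives $\rho(\lambda)\ge1$, so $w_{1/2}(\lambda)=0$. ∎
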